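\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf Existence of Solutions to Multivariable Projection-based Control Systems with Nonlinear Outputs, and Uniqueness on Polyhedral Sectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection-based control (PBC) confines the input-output pair of a controller to a sector by projecting the controller dynamics alone. Heemels and Tanwani proved that the closed loop has solutions for scalar signals, linear output maps and piecewise continuous inputs. We prove existence for multivariable sectors, locally Lipschitz plant outputs, $C^1$ controller outputs of full rank, and measurable, integrably bounded time dependence. Completeness follows under growth conditions. The proof rests on a necessary and sufficient condition for Krasovskii and Carath\'eodory solutions to coincide, valid whenever the partial projection is nonempty-valued and locally bounded. For Lipschitz dynamics and a linear controller output, we also prove uniqueness on polyhedral sectors, which include all scalar ones. Among sectors defined by a piecewise $C^2$ norm, only the polyhedral ones guarantee uniqueness, even for linear loops with $C^\infty$ inputs.
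\end{abstract}

\begin{keywords}
Projected dynamical systems, hybrid control, sectors, sweeping processes, uniqueness of solutions.
\end{keywords}

\section{Introduction}

Projection-based control (PBC), of which the hybrid integrator-gain system (HIGS) is the best known example, seeks to outperform linear time-invariant (LTI) control by keeping the input $e$ and output $u$ of the controller in a sector \cite{Sharif,Deenen,Chu}. The closed loop is discontinuous, so existence of solutions needs proof. It was shown in \cite{Sharif,Deenen} for LTI plants with (piecewise) Bohl inputs. Heemels and Tanwani \cite[Thm.~8, Cor.~9 and~10]{HT} then treated continuous nonlinear dynamics and piecewise continuous inputs. Their theorem, which underlies the stability theory in \cite{Chu}, is the most general one we know. It requires scalar $e$ and $u$ and linear output maps, and it does not address uniqueness. Nonlinear output maps are named in \cite{HT} as future work.

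Closed-loop PBC systems are modelled as \emph{extended projected dynamical systems} (ePDS) \cite{Sharif}. Given a closed set $\cS$ with tangent cone $T_\cS$ and a subspace $\cE$ of permitted corrections, an ePDS reads
\begin{align}
\dot\xi&\in F(t,\xi):=\Pi_{\cS,\cE}(\xi,f(t,\xi)),\label{epds}\\
\Pi_{\cS,\cE}(\xi,v)&:=\argmin_{w\in T_\cS(\xi),\,w-v\in\cE}|w-v|,\label{proj}
\end{align}
where $|\cdot|$ is the Euclidean norm. If $\cE$ is the whole space, this is a classical projected dynamical system. In that case Clarke regularity of $\cS$ guarantees that solutions exist and agree with Krasovskii solutions \cite{Cornet,Hauswirth}. Sectors are not Clarke regular at their apex, and \cite{HT} handles the apex by a case distinction in the $(e,u)$-plane.

We show that regularity is needed only for the slices of $\cS$ parallel to $\cE$, which for a sector are convex. The ePDS is then a differential equation coupled to a sweeping process in the sense of Moreau \cite{Moreau}. Pozharskiy, Nurkanovi\'c and Diehl \cite{PND} already linked ePDS to sweeping processes, for smooth constraints with linearly independent active gradients. That assumption excludes sectors. Our contributions are as follows.
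\begin{itemize}
\item For every closed $\cS$ on which \eqref{proj} is nonempty-valued and locally bounded, we characterize when Krasovskii and Carath\'eodory solutions coincide for all $f$, and prove existence in that case (Section~\ref{sec:epds}).
\item The condition holds for multivariable sectors, locally Lipschitz plant outputs and $C^1$ controller outputs of full rank (Section~\ref{sec:sectors}). This extends the existence and completeness results of \cite{HT} for PBC to such loops and to measurable inputs (Theorem~\ref{thm:pbc}).
\item For Lipschitz dynamics and a linear controller output, we prove uniqueness and Lipschitz dependence on polyhedral sectors, with no gain or stability condition (Theorem~\ref{thm:unique}). Among sectors defined by a norm, polyhedrality is necessary for Lipschitz dependence and, if the norm is piecewise $C^2$, for uniqueness (Theorem~\ref{thm:sharp}). In particular, uniqueness can fail on the usual multivariable quadratic sector.
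\end{itemize}

\section{Extended PDS on Sets with Regular Slices}\label{sec:epds}

Choose orthogonal coordinates $\xi=(x,z)\in\R^n\times\R^m$ with $\cE=\{0\}\times\R^m$, and split $f=(f_p,f_c)$ accordingly. A vector $w$ lies in $T_\cS(\xi)$ if $\cS$ contains points $\xi+h_kw+o(h_k)$ with $h_k\downarrow0$. The regular normal cone $N_C(z)$ of a closed set $C$ consists of all $\nu$ with $\ip{\nu}{z'-z}\le o(|z'-z|)$ for $z'\in C$. It is the polar of $T_C(z)$, hence closed and convex, and it is the usual normal cone if $C$ is convex \cite[Ch.~6]{RW}. For $\xi\in\cS$ and $a\in\R^n$ put
\begin{gather*}
C(x):=\{z\mid(x,z)\in\cS\},\qquad N(\xi):=N_{C(x)}(z),\\
D(\xi,a):=\{v\mid(a,v)\in T_\cS(\xi)\}.
\end{gather*}
Thus $\Pi_{\cS,\cE}(\xi,(a,b))$ consists of the pairs $(a,v)$ with $v$ a nearest point of $D(\xi,a)$ to $b$. We use two conditions.

\smallskip\noindent
{\bf (A1)} For each compact $Q\subseteq\cS$ there is $\kappa_Q\ge0$ such that, for all $\xi\in Q$ and $a\in\R^n$, some $v\in D(\xi,a)$ has $|v|\le\kappa_Q|a|$.

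\smallskip\noindent
{\bf (A2)} The map $N:\cS\rightrightarrows\R^m$ has closed graph.

\smallskip
We say that (A1) holds \emph{uniformly} if $\kappa_Q$ can be chosen independent of $Q$. For $n=0$, (A1) is automatic and (A2) is Clarke regularity.

{\bf The partial projection operator:} Condition (A1) holds if and only if $\Pi_{\cS,\cE}$ is nonempty-valued and locally bounded on $\cS\times\R^{n+m}$. Indeed, the latter properties give (A1) for $|a|=1$, and $T_\cS(\xi)$ is a cone. Conversely, (A1) makes the closed set $D(\xi,a)$ nonempty and gives
\begin{equation}\label{bound}
|w-v|\le(1+\kappa_Q)|v|\quad\text{for }\xi\in Q,\ w\in\Pi_{\cS,\cE}(\xi,v).
\end{equation}
The next estimate is a form of Aubin's criterion \cite{DQZ}.

\begin{lemma}\label{lem:aubin}
Assume (A1). For each compact $Q\subseteq\cS$ there is $L>0$ such that, for $(x,z)\in Q$ and $|x'-x|\le1/L$,
\begin{equation}\label{aubin}
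\dist(z,C(x'))\le L|x'-x|.
\end{equation}
If (A1) is uniform, $L$ is independent of $Q$. Moreover, $D(\xi,0)=T_{C(x)}(z)$, and (A2) holds if all slices $C(x)$ are convex.
\end{lemma}

{\em Proof:} Let $Q'=\{\xi\in\cS\mid\dist(\xi,Q)\le1\}$ and $L=2+\kappa_{Q'}$. Given $\xi=(x,z)\in Q$, let $\xi^*=(x^*,z^*)$ minimize
\[
\psi(y,\zeta)=L|y-x'|+|(y,\zeta)-\xi|
\]
over $\cS$. Then $|\xi^*-\xi|\le\psi(\xi)=L|x-x'|\le1$, so $\xi^*\in Q'$. Suppose $x^*\ne x'$. Let $a$ be the unit vector from $x^*$ towards $x'$, and take $v$ from (A1). At points $\xi^*+h_k(a,v)+o(h_k)$ of $\cS$, the value of $\psi$ is at most $\psi(\xi^*)-h_k+o(h_k)$, a contradiction. Hence $x^*=x'$, which proves \eqref{aubin}.

By \eqref{aubin}, points $\xi+h_k(0,v)+o(h_k)$ of $\cS$ lie within $o(h_k)$ of $\{x\}\times C(x)$. Thus $D(\xi,0)\subseteq T_{C(x)}(z)$, and the reverse inclusion is immediate. Finally, let the slices be convex, $\xi_k\to\xi$ and $N(\xi_k)\ni\nu_k\to\nu$. By \eqref{aubin}, any $z'\in C(x)$ is a limit of points $z_k'\in C(x_k)$. Passing to the limit in $\ip{\nu_k}{z_k'-z_k}\le0$ gives $\nu\in N(\xi)$. $\Box$

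{\bf Solutions and their existence:} We call $f$ a \emph{Carath\'eodory field} if it is measurable in $t\ge0$, continuous in $\xi$, and $|f(t,\xi)|\le\mu_Q(t)$ on each compact $Q\subseteq\cS$ with $\mu_Q$ locally integrable.

\begin{definition}
An absolutely continuous (AC) function $\xi:[0,T]\to\cS$ is a \emph{(Carath\'eodory) solution} if \eqref{epds} holds almost everywhere (a.e.). It is a \emph{Krasovskii solution} if, a.e., $\dot\xi$ belongs to
\[
K_F(t,\xi):=\bigcap_{\delta>0}\overline{\rm con}\,F\bigl(t,\{\xi'\in\cS\mid|\xi'-\xi|\le\delta\}\bigr).
\]
Solutions on $[0,T)$ are defined by restriction. A solution is \emph{complete} if it is defined on $[0,\infty)$.
\end{definition}

\begin{theorem}\label{thm:equiv}
Let $\cS$ be closed and satisfy (A1). Krasovskii and Carath\'eodory solutions coincide for every Carath\'eodory field if and only if (A2) holds. In that case they are exactly the AC functions with values in $\cS$ that satisfy
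\begin{equation}\label{sweep}
\dot x=f_p(t,\xi),\qquad f_c(t,\xi)-\dot z\in N(\xi)\quad\text{a.e.},
\end{equation}
and along each of them $F(t,\xi(t))=\{\dot\xi(t)\}$ a.e.
\end{theorem}

The pointwise identity $K_F\cap T_\cS=F$ fails already for scalar sectors \cite[Fig.~1]{HT}. Part (ii) below replaces it by a statement about almost all times.

\begin{proposition}\label{prop:normal}
(i) Under (A2), $(a,v)\in\Pi_{\cS,\cE}(\xi,(a,b))$ implies $b-v\in N(\xi)$.

(ii) Under (A1), let $\xi:[0,T]\to\cS$ be AC and let $\nu$ be measurable with $\nu(t)\in N(\xi(t))$ a.e. Then, for almost all $t$,
\begin{equation}\label{vi}
\ip{\nu(t)}{v-\dot z(t)}\le0\quad\text{for all }v\in D(\xi(t),\dot x(t)).
\end{equation}
\end{proposition}

{\em Proof of Prop.~\ref{prop:normal}:} (i) The vector $v$ is the only nearest point of $D(\xi,a)$ to $b'=(b+v)/2$. Choose $h_k\downarrow0$ and $(a_k,v_k)\to(a,v)$ with $\xi+h_k(a_k,v_k)\in\cS$. Let $z+h_kw_k$ be a nearest point of $C(x+h_ka_k)$ to $z+h_kb'$. Then $|w_k-b'|\le|v_k-b'|$, and every cluster point of $(w_k)$ lies in $D(\xi,a)$. Hence $w_k\to v$. The nearest point property gives $b'-w_k\in N(\xi+h_k(a_k,w_k))$, so $b'-v\in N(\xi)$ by (A2).

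(ii) Let $\omega_j(t)$ be the least nonnegative number such that
\[
\ip{\nu(t)}{z'-z(t)}\le\omega_j(t)|z'-z(t)|
\]
for all $z'\in C(x(t))$ with $|z'-z(t)|\le1/j$. If we also require $|z'-z(t)|\ge1/i$, the corresponding number is upper semicontinuous in $(\xi(t),\nu(t))$, because $\cS$ is closed. Taking the supremum over $i$ shows that $\omega_j$ is measurable. Also $\omega_j\to0$ a.e. By the theorems of Lusin and Egorov, almost all of $[0,T]$ is covered by countably many compact sets $A$ on which $\nu$ is continuous and $\omega_j\to0$ uniformly. It therefore suffices to prove \eqref{vi} at a density point $t\in A\cap(0,T)$ at which $\dot\xi(t)$ exists.

Let $v\in D(\xi(t),\dot x(t))$, and choose points
\[
(x_k,z_k)=\xi(t)+h_k(\dot x(t),v)+o(h_k)\in\cS.
\]
By density there are $s_k\in A$ with $s_k=t+h_k+o(h_k)$. Then $x(s_k)-x_k=o(h_k)$, so \eqref{aubin} provides $z_k'\in C(x(s_k))$ with $z_k'-z_k=o(h_k)$. Consequently,
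\[
z_k'-z(s_k)=h_k(v-\dot z(t))+o(h_k).
\]
Uniform convergence of $\omega_j$ on $A$ gives $\ip{\nu(s_k)}{z_k'-z(s_k)}\le o(h_k)$. Divide by $h_k$ and use $\nu(s_k)\to\nu(t)$. $\Box$

{\em Proof of Theorem~\ref{thm:equiv}:} Assume (A2). Every Carath\'eodory solution is a Krasovskii solution. Fix $(t,\xi)$. By \eqref{bound} and Proposition~\ref{prop:normal}(i), there is $R$ such that
\[
F(t,\xi')\subseteq f(t,\xi')-\{(0,\nu)\mid\nu\in N(\xi'),\ |\nu|\le R\}
\]
for $\xi'\in\cS$ near $\xi$. The right-hand side has compact convex values and, by (A2), is upper semicontinuous in $\xi'$. Its value at $\xi$ thus contains $K_F(t,\xi)$. So Krasovskii solutions satisfy \eqref{sweep}.

Now let $\xi$ satisfy \eqref{sweep}. Since $\xi$ stays in $\cS$, we have $\dot z\in D(\xi,\dot x)$ a.e. By \eqref{vi} with $\nu=f_c-\dot z$, for almost all $t$ and all $v\in D(\xi,\dot x)$,
\[
|f_c-v|^2\ge|f_c-\dot z|^2+|v-\dot z|^2.
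\]
Hence $F(t,\xi(t))=\{\dot\xi(t)\}$ a.e.

Conversely, suppose that (A2) fails, so that $\xi_k\to\xi$ and $N(\xi_k)\ni\nu_k\to\nu\notin N(\xi)$. Take $f\equiv(0,\nu)$ and $(0,v_k)\in F(t,\xi_k)$. By Lemma~\ref{lem:aubin}, $v_k$ is a nearest point of $T_{C(x_k)}(z_k)$ to $\nu$. From $|\nu-v_k|\le|\nu|$ we get
\[
|v_k|^2\le2\ip{\nu}{v_k}\le2\ip{\nu-\nu_k}{v_k}.
\]
Thus $v_k\to0$, and the constant function $\xi$ is a Krasovskii solution. However, $\ip{\nu}{v}>0$ for some $v\in T_{C(x)}(z)$, and a small multiple of $v$ is closer to $\nu$ than $0$ is. So $0\notin F(t,\xi)$. $\Box$

\begin{theorem}\label{thm:exist}
Let $\cS$ be closed and satisfy (A1) and (A2), and let $f$ be a Carath\'eodory field. From each $\xi_0\in\cS$ there is a solution to \eqref{epds} on some interval $[0,T]$, $T>0$. Every maximal solution is complete or unbounded. If (A1) is uniform and
\begin{equation}\label{growth}
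|f(t,\xi)|\le\mu(t)(1+|\xi|)\quad\text{for all }\xi\in\cS
\end{equation}
with $\mu$ locally integrable, all maximal solutions are complete.
\end{theorem}

{\em Proof:} We apply Moreau's catching-up scheme \cite{Moreau} to \eqref{sweep}, as is customary for convex moving sets \cite{MM}. Let $Q=\{\xi\in\cS\mid|\xi-\xi_0|\le1\}$, take $L$ from Lemma~\ref{lem:aubin}, and assume $\mu_Q\ge1$. Choose $T$ with $(2+L)\int_0^T\mu_Q\le1$. For $k\ge1$ let $t_i=iT/k$ and
\[
m_i=\int_{t_i}^{t_{i+1}}\!\mu_Q\,dt,\qquad(a_i,b_i)=\int_{t_i}^{t_{i+1}}\!f(t,\xi_i)\,dt.
\]
Set $x_{i+1}=x_i+a_i$, and let $z_{i+1}$ be a nearest point of $C(x_{i+1})$ to $z_i+b_i$. If $\xi_i\in Q$, then \eqref{aubin} shows that this point exists and that
\[
\nu_i:=z_i+b_i-z_{i+1}\in N(\xi_{i+1}),\qquad|\nu_i|\le(1+L)m_i.
\]
Hence $|\xi_{i+1}-\xi_i|\le(2+L)m_i$, and by induction all $\xi_i$ lie in $Q$.

On $[t_i,t_{i+1})$ put $\zeta^k=\nu_i/m_i$ and $\dot\xi^k=f(t,\xi_i)-(0,\mu_Q\zeta^k)$, with $\xi^k(0)=\xi_0$. Then $\xi^k(t_i)=\xi_i$ and $|\dot\xi^k|\le(2+L)\mu_Q$. Along a subsequence, $\xi^k\to\xi$ uniformly and $\zeta^k\to\zeta$ weakly$^*$ in $L^\infty$. The limit $\xi$ takes values in $Q$, and dominated convergence gives $\dot\xi=f(t,\xi)-(0,\mu_Q\zeta)$. By (A2) and boundedness, $\dist(\zeta^k(t),N(\xi(t)))\to0$ for each $t<T$. As $N(\xi(t))$ is closed and convex, Mazur's lemma yields $\zeta(t)\in N(\xi(t))$ a.e. So $\xi$ satisfies \eqref{sweep} and is a solution by Theorem~\ref{thm:equiv}.

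The construction works from any initial time. By \eqref{bound}, $|\dot\xi|\le(2+\kappa_Q)|f(t,\xi)|$ while a solution is in a compact set $Q$. A bounded solution on a bounded interval therefore has a limit at the right endpoint and can be continued. Under the last hypotheses, Gronwall's lemma bounds every solution on bounded intervals. $\Box$

\begin{remark}
One cannot replace (A1) by feasibility of \eqref{proj} for the given $f$ only. Let $\cS=\{(x,z)\in\R^2\mid x\ge z^2\}$ and $f\equiv(0,1)$. Then $F$ is single-valued everywhere and equals $(0,1)$ at the origin. A solution from the origin would have $x\equiv0$, hence $z\equiv0$, so none exists. Thus \cite[Thm.~5]{HT}, on finitely generated sets, needs a further hypothesis such as (A1). The sector theorem of \cite{HT} is not affected.
\end{remark}

\section{ePDS on Multivariable Sectors}\label{sec:sectors}

\subsection{Closed-loop PBC systems with nonlinear outputs}

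Consider a plant and an unprojected controller
\begin{equation}\label{loop}
\begin{aligned}
\dot x&=f_p(t,x,u),&e&=g_p(x)\in\R^l,\\
\dot z&=f_c(t,z,e),&u&=g_c(z,e)\in\R^q.
\end{aligned}
\end{equation}
External inputs enter through $t$. An AC reference that enters $e$ directly can be appended to $x$. Only $z$ is projected, in order to keep $(e,u)$ in a closed set $S$ with slices $U(e)=\{u\mid(e,u)\in S\}$. The closed loop is \eqref{epds}, with $f$ obtained by substituting the outputs in \eqref{loop} and with
\begin{equation}\label{bigS}
\cS=\{(x,z)\mid g_c(z,g_p(x))\in U(g_p(x))\}.
\end{equation}

We call $S$ \emph{admissible} if it satisfies (A1) and (A2) with $(e,u)$ in place of $(x,z)$. This is the case if $U$ has nonempty convex values and is locally Lipschitz in the Hausdorff distance: difference quotients give (A1), and Lemma~\ref{lem:aubin} gives (A2). Two such classes are used below.

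A \emph{norm sector} is a set
\begin{equation}\label{normsector}
S=\{(e,u)\mid\phi(u-Ke)\le\rho(e)\},
\end{equation}
where $\phi$ is a norm with unit ball $B$, $K$ is a matrix and $\rho\not\equiv0$ is a seminorm. Here $U(e)=Ke+\rho(e)B$, so (A1) is uniform. The quadratic sector
\begin{equation}\label{quad}
(u-K_1e)^\top(u-K_2e)\le0,\qquad K_1\ne K_2,
\end{equation}
has $\phi=|\cdot|$, $K=\frac12(K_1+K_2)$ and $\rho(e)=\frac12|(K_2-K_1)e|$. For $l=q=1$ it is the sector of \cite{HT}.

A \emph{polyhedral sector} is a set with slices
\begin{equation}\label{poly}
U(e)=\{u\mid\ip{n_i}{u}\le\beta_i(e),\ i\in I\}\ne\emptyset,\quad e\in\R^l,
\end{equation}
where $I$ is finite, the $n_i\ne0$ are fixed and the $\beta_i$ are locally Lipschitz. Then $U$ is locally Lipschitz by Hoffman's error bound. This class contains the scalar sectors, their products, and \eqref{normsector} when $B$ is a polytope.

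\subsection{Admissibility passes to the state space}

\begin{lemma}\label{lem:pull}
Let $S$ be admissible, $g_p$ locally Lipschitz, and $g_c$ of class $C^1$ with $J=\partial_zg_c$ of full row rank everywhere. Then \eqref{bigS} is closed and satisfies (A1) and (A2). Condition (A1) is uniform if

\smallskip\noindent
{\bf (G)} $S$ satisfies (A1) uniformly, $g_p$ is globally Lipschitz, and $\partial_eg_c$ and $J^+=J^\top(JJ^\top)^{-1}$ are bounded.
\end{lemma}

{\em Proof:} Closedness follows from continuity. Let $\xi$ lie in a compact $Q\subseteq\cS$, with outputs $(e,u)$. Let $L_p$ be a Lipschitz constant of $g_p$ near $Q$, and $L$ the constant of Lemma~\ref{lem:aubin} for the image of $Q$ in $S$. For $a\in\R^n$ and small $h>0$ put $e_h=g_p(x+ha)$, and choose $u_h\in U(e_h)$ with $|u_h-u|\le L|e_h-e|$. The implicit function theorem gives
\[
y_h=u_h-u-\partial_eg_c\,(e_h-e)+o(h)
\]
with $g_c(z+J^+y_h,e_h)=u_h$, where the derivatives are taken at $(z,e)$. So $(x+ha,z+J^+y_h)\in\cS$. Any cluster point $v$ of $J^+y_h/h$ lies in $D(\xi,a)$ and satisfies
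\[
|v|\le|J^+|(L+|\partial_eg_c|)L_p|a|.
\]
This proves both claims about (A1).

The slice $C(x)$ is the preimage of $U(e)$ under $g_c(\cdot,e)$. For a $C^1$ map with surjective derivative, regular normals to a preimage are the pullbacks of regular normals \cite[Ex.~6.7]{RW}, that is,
\[
N(\xi)=J^\top N_{U(e)}(u).
\]
Let $\xi_k\to\xi$ and $\nu_k=J_k^\top\lambda_k\to\nu$ with $\lambda_k\in N_{U(e_k)}(u_k)$. Then $\lambda_k=(J_k^+)^\top\nu_k$ converges, and its limit is in $N_{U(e)}(u)$ by (A2) for $S$. Hence $\nu\in N(\xi)$. $\Box$

\section{Well-posedness of ePDS on Multivariable Sectors}

\begin{theorem}\label{thm:pbc}
Consider the closed loop \eqref{loop}, \eqref{bigS} with a Carath\'eodory field $f$. Let $S$ be admissible, for instance a norm sector or a polyhedral sector. Let $g_p$ be locally Lipschitz and $g_c$ be $C^1$ with $\partial_zg_c$ of full row rank. Then a solution exists locally from every $\xi_0\in\cS$, and Krasovskii and Carath\'eodory solutions coincide. Under (G) and \eqref{growth}, every maximal solution is complete.
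\end{theorem}

{\em Proof:} By Lemma~\ref{lem:pull}, Theorems~\ref{thm:equiv} and~\ref{thm:exist} apply. $\Box$

For a scalar sector, linear $g_p$ and $u=z_1$, this recovers \cite[Thm.~8, Cor.~9 and~10]{HT}. We turn to uniqueness.

\begin{theorem}\label{thm:unique}
Let $S$ be a polyhedral sector, $g_p$ locally Lipschitz, and $u=Gz$ with $G$ of full row rank. Let $f$ be a Carath\'eodory field that is Lipschitz in $\xi$ on each compact $Q\subseteq\cS$, with a locally integrable constant $\ell_Q(t)$. Then each $\xi_0\in\cS$ has exactly one maximal solution.

Moreover, there is $\gamma$, depending only on $\cS$ and $Q$, with the following property. If $\xi,\tilde\xi:[0,T]\to Q$ are solutions for $f$ and for any Carath\'eodory field $\tilde f$, respectively, then
\begin{multline}\label{lip}
|\xi(t)-\tilde\xi(t)|\le\gamma\exp\Bigl(\gamma\int_0^t\ell_Q\,ds\Bigr)\\
\times\Bigl(|\xi(0)-\tilde\xi(0)|+\int_0^t|f(s,\tilde\xi)-\tilde f(s,\tilde\xi)|\,ds\Bigr).
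\end{multline}
\end{theorem}

Theorem~\ref{thm:equiv} lets us use the Lipschitz continuity of polyhedral sweeping processes and Skorokhod maps. This property is known, see \cite{DI,KV,Vlad}. We prove the version we need by the invariant-set method of Dupuis and Ishii \cite{DI}.

\begin{lemma}\label{lem:poly}
For finitely many unit vectors $n_i$ there is $\Lambda\ge1$ with the following property. Let $P(t)=\{z\mid\ip{n_i}{z}\le\beta_i(t)\ \forall i\}$ with $\beta_i$ continuous. Let $z(t)\in P(t)$ be AC and $g$ integrable, with $g-\dot z\in N_{P(t)}(z)$ a.e. Let $(\tilde\beta,\tilde z,\tilde g)$ be a second such triple. Then $d=z-\tilde z$ satisfies
\[
|d(t)|\le|d(0)|+\int_0^t|g-\tilde g|\,ds+\Lambda\max_{i,\,s\le t}|\beta_i(s)-\tilde\beta_i(s)|.
\]
\end{lemma}

{\em Proof:} By \cite{ADW}, any sequence of successive orthogonal projections of a point onto members of a finite family of hyperplanes is bounded. Take the hyperplanes $\ip{n_i}{y}=\pm1$, and consider all images of $0$ under finite products of these projections. This set is bounded. Otherwise, since each product $\Phi$ satisfies $|\Phi(y)|\ge|\Phi(0)|-|y|$, concatenating products would give an unbounded sequence. Its closed convex hull $W$ is compact, contains $0$ and is invariant under the projections. Choose $\Lambda\ge1$ with $|y|\le\Lambda$ on $W$.

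Fix $t$ and let $\epsilon$ be the maximum in the statement. At times $s\le t$, let $y$ be the nearest point of $\epsilon W$ to $d$, and $\pi=d-y$. Suppose that constraint $i$ is active for $z$, so that $\ip{n_i}{d}\ge-\epsilon$. If $\ip{n_i}{\pi}<0$, then $\ip{n_i}{y}>-\epsilon$. Projecting $y$ onto $\ip{n_i}{\cdot}=-\epsilon$ gives $y-\lambda n_i\in\epsilon W$ with $\lambda>0$, which contradicts $\pi\in N_{\epsilon W}(y)$. Hence $\ip{n_i}{\pi}\ge0$. By symmetry, $\ip{n_i}{\pi}\le0$ if $i$ is active for $\tilde z$. The active normals generate the normal cones, so
\[
\tfrac{d}{ds}\tfrac12|\pi|^2=\ip{\pi}{\dot d}\le|\pi|\,|g-\tilde g|\quad\text{a.e.}
\]
Integrate, and use $|\pi(0)|\le|d(0)|$ and $|d|\le|\pi|+\Lambda\epsilon$. $\Box$

{\em Proof of Theorem~\ref{thm:unique}:} The slices $C(x)$ are polyhedra with fixed normals $G^\top n_i$. After normalization, their offsets are Lipschitz in $x$ on $Q$, say with constant $L_\beta$. Put
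\[
\Delta(t)=|\xi(0)-\tilde\xi(0)|+\int_0^t|f(s,\xi)-\tilde f(s,\tilde\xi)|\,ds.
\]
By \eqref{sweep}, $|x-\tilde x|\le\Delta(t)$ on $[0,t]$. Lemma~\ref{lem:poly} then gives $|z(t)-\tilde z(t)|\le(1+\Lambda L_\beta)\Delta(t)$. So $|\xi-\tilde\xi|\le\gamma\Delta$ with $\gamma=2+\Lambda L_\beta$, and Gronwall's lemma gives \eqref{lip}. Uniqueness follows from \eqref{lip}, and existence from Theorem~\ref{thm:pbc}. $\Box$

We now show that polyhedrality cannot be dropped. By an \emph{LTI loop} we mean \eqref{loop} with $u=z$, linear $g_p$, and $f_p$, $f_c$ linear in $(x,u,w)$ and $(z,e,w)$, respectively. The input $w(t)$ is of class $C^\infty$ and may enter both plant and controller. A norm is \emph{piecewise $C^2$} if it is $C^2$ on an open dense set with finitely many connected components. All $\ell_s$-norms and all semialgebraic norms have this property.

\begin{theorem}\label{thm:sharp}
For a norm sector \eqref{normsector}, consider the statements:
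\begin{itemize}
\item[(a)] $B$ is a polytope.
\item[(b)] Each LTI loop has a constant $M$ such that $|\xi(1)-\tilde\xi(1)|\le M|\xi(0)-\tilde\xi(0)|$ for all solutions on $[0,1]$ that stay in the unit ball and share an input with $|w|\le1$.
\item[(c)] Each LTI loop has a unique maximal solution for every initial state and input.
\end{itemize}
Then (a) and (b) are equivalent and imply (c). If $\phi$ is piecewise $C^2$, all three are equivalent. In particular, (c) fails for every quadratic sector \eqref{quad} with $q\ge2$.
\end{theorem}

We prescribe two trajectories and compute a common input for them. One is never projected. The other is pressed alternately against two almost opposite sides of its slice, which drives the two apart. For non-uniqueness these operations accumulate at $t=0$, a device familiar from impact dynamics \cite{Schatzman}.

{\em Proof:} Theorem~\ref{thm:unique} shows that (a) implies (b) and (c). For the converses, note that $\phi(p)=\ip{\nabla\phi(p)}{p}\ge\ip{\nabla\phi(p')}{p}$ at differentiability points $p,p'$. Therefore:

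\smallskip\noindent
$(*)$ If $\nabla\phi$ exists and takes finitely many values on a dense set, then $B$ is a polytope.

\smallskip
\emph{Step 1: a test loop.} Fix $e_0$ with $\rho(e_0)=1$ and $c\in\R^q$. Let $x\in\R$, $e=xe_0$, $u=z$, $y=z-Ke$, and
\[
f_p=c^\top y+w_0,\qquad f_c=Ke_0(c^\top y+w_0)+w_1.
\]
By Theorem~\ref{thm:equiv}, the solutions of this LTI loop are described by
\begin{equation}\label{test}
\dot x=c^\top y+w_0,\quad\phi(y)\le|x|,\quad w_1-\dot y\in N_{|x|B}(y).
\end{equation}
Suppose that $r(t),\delta(t)>0$, $p(t)\in B$ and $d(t)\in\R^q$ satisfy
\begin{equation}\label{design}
\dot\delta=c^\top d,\quad\dot d\in N_B(p),\quad\phi(rp+d)\le r+\delta
\end{equation}
for $0<t\le T$, and that $r,\delta,rp,d$ are $C^\infty$ on $[0,T]$. Then
\begin{equation}\label{pair}
(x,y)=(r,rp),\qquad(\tilde x,\tilde y)=(r+\delta,rp+d)
\end{equation}
both solve \eqref{test} for the smooth input $w_0=\dot r-rc^\top p$, $w_1=\frac{d}{dt}(rp+d)$. Indeed, the normal vector in \eqref{test} is $\dot d$ for the first and $0$ for the second.

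\emph{Step 2: cycles.} Let $\phi$ be differentiable at $\bar p,p'\in\partial B$, with gradients $\bar a$ and
\[
a'=\theta\bar a+\alpha c',\qquad\theta,\alpha>0,\quad c'\perp\bar a.
\]
Then $a'\in N_B(p')$ and, since $B=-B$, also $-\bar a\in N_B(-\bar p)$. A \emph{cycle of size} $\sigma>0$ consists of four consecutive moves of equal duration:
\begin{enumerate}
\item $p$ goes from $-\bar p$ to $p'$;
\item $d$ changes by $\sigma a'$;
\item $p$ returns to $-\bar p$;
\item $d$ changes by $-\sigma\theta\bar a$.
\end{enumerate}
Each move follows a line segment while the other variable is held constant. It is parametrized by one fixed $C^\infty$ nondecreasing profile that is constant near both ends. Throughout a cycle $\dot d\in N_B(p)$, and the net change of $d$ is $\sigma\alpha c'$. By convexity, it suffices to check the inequality in \eqref{design}, at each time, with $p$ replaced by $-\bar p$ and by $p'$.

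\emph{Step 3: (b) implies (a).} Suppose that $B$ is not a polytope. By $(*)$, $\phi$ has infinitely many gradients. They lie on the unit sphere of the dual norm. So we can choose distinct, arbitrarily close $\bar a,a'$, and these are as in Step~2 with $|c'|=1$ and $\alpha>0$ arbitrarily small.

Take $c=0$, $\delta\equiv1$ and $d(0)=0$, and perform $k$ cycles of size $1/(4\alpha^2k)$ on $[0,1]$. Then $d(1)=c'/(4\alpha)$, and $d$ stays within $O(1/k)$ of the segment from $0$ to $d(1)$. Fix $k$ so large that $\ip{a'}{d}\le\frac12$ and $\ip{-\bar a}{d}\le\frac12$ throughout. For $p\in\{-\bar p,p'\}$,
\[
\phi(rp+d)-r\to\ip{\nabla\phi(p)}{d}\quad\text{as }r\to\infty,
\]
uniformly for bounded $d$. Hence \eqref{design} holds for a large constant $r$. The solutions \eqref{pair} differ by $(1,0)$ at time $0$ and by $(1,c'/(4\alpha))$ at time $1$. Multiplying states and input by a small positive constant meets the bounds in (b) and preserves the ratio of these differences. The loop does not depend on $\alpha$, so (b) fails.

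\emph{Step 4: (c) implies (a).} Let $\phi$ be piecewise $C^2$ and $B$ not a polytope. By $(*)$ and homogeneity, $\phi$ is $C^2$ near some $\bar p\in\partial B$ with Hessian $H\ne0$ at $\bar p$. Put $\bar a=\nabla\phi(\bar p)$. Since $H\bar p=0$ and $\ip{\bar a}{\bar p}=1$, no nonzero vector in the range of $H$ is parallel to $\bar a$. Choose $y_0$ such that the component of $Hy_0$ orthogonal to $\bar a$ is a unit vector, and take this vector as $c$. Define
\[
\alpha_k=k^{-2/5},\quad\varepsilon_k=\exp(-k^{1/5}),\quad h_k=k^{-11/10},
\]
and $t_k=\sum_{j\ge k}h_j$, $I_k=[t_{k+1},t_k]$. We consider only $k\ge k_0$ with $k_0$ large, and put $T=t_{k_0}$.

Let $p_k=(\bar p+\alpha_ky_0)/\phi(\bar p+\alpha_ky_0)$. Then $p_k=\bar p+O(\alpha_k)$ and
\[
\nabla\phi(p_k)=\bar a+\alpha_kHy_0+o(\alpha_k)=\theta_k\bar a+\alpha_kc_k,
\]
where $c_k\perp\bar a$, $c_k\to c$ and $\theta_k\to1$. On $I_k$ perform one cycle with $p'=p_k$ and size
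\[
\sigma_k=(\varepsilon_k-\varepsilon_{k+1})/\alpha_k\le\alpha_k\varepsilon_k.
\]
The cycles join up if we set $d(t_k)=\sum_{j\ge k}(\varepsilon_j-\varepsilon_{j+1})c_j$. Let $r$ go from $(k+1)\varepsilon_{k+1}$ to $k\varepsilon_k$ on $I_k$, with the profile of Step~2. Since $\varepsilon_{k+1}/\varepsilon_k\to1$, we have, uniformly on $I_k$,
\begin{equation}\label{asym}
\begin{gathered}
d=\varepsilon_k(c+o(1)),\qquad r=k\varepsilon_k(1+o(1)),\\
\ip{\bar a}{d}=O(\alpha_k\varepsilon_k).
\end{gathered}
\end{equation}
For each $j\ge0$, the $j$-th derivatives of $r$, $rp$ and $d$ on $I_k$ are $O(k\varepsilon_kh_k^{-j})$, which tends to $0$. These functions are therefore $C^\infty$ on $[0,T]$ and vanish at $0$.

Put $\delta(t)=\int_0^tc^\top d\,ds$. By \eqref{asym}, $c^\top d\ge\varepsilon_j/2$ on $I_j$. For $k<j\le k+k^{4/5}$ we have $\varepsilon_j\ge\exp(-\frac15)\varepsilon_k$ and $h_j\ge(2k)^{-11/10}$. Hence there is $\eta>0$ such that, on $I_k$,
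\begin{equation}\label{delta}
\delta\ge\tfrac12\sum_{k<j\le k+k^{4/5}}h_j\varepsilon_j\ge\eta\,k^{-3/10}\varepsilon_k.
\end{equation}
Let $p\in\{-\bar p,p_k\}$. Since $|d|/r=O(1/k)$, we have $\nabla\phi(p+d/r)=\pm\bar a+O(\alpha_k)$. Convexity and \eqref{asym} give
\[
\phi(rp+d)-r\le\ip{\nabla\phi(p+d/r)}{d}=O(k^{-2/5}\varepsilon_k).
\]
By \eqref{delta} this is at most $\delta$ once $k_0$ is large, so \eqref{design} holds. Both solutions \eqref{pair} start at the origin, and $\tilde x-x=\delta>0$ on $(0,T]$. Thus (c) fails. $\Box$

For $q\ge2$ and the $\ell_s$-norm, (c) therefore holds exactly for $s\in\{1,\infty\}$. Some regularity of the norm is needed in Step~4, as the last result shows.

\begin{proposition}
For $q\ge2$ there are norms for which (c) holds although $B$ is not a polytope.
\end{proposition}

{\em Proof:} Unit balls of norms on $\R^q$ form a Baire space under the Hausdorff distance. Polytopes are dense in it, and they are meagre because those with at most $k$ vertices form a closed nowhere dense set. For a polytope $P$ in this space, let $\Lambda_P$ be the constant of Lemma~\ref{lem:poly} for its facet normals. The set $O_j$ of balls at distance less than $\exp(-j\Lambda_P)$ from some $P$ is open and dense. So $\bigcap_{j\ge1}O_j$ contains a ball $B$ that is not a polytope.

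Let $\xi^1,\xi^2$ solve an LTI loop for this $B$ on $[0,T]$, with the same initial state and input. Given $j$, choose $P$ as above and put $\epsilon=\exp(-j\Lambda_P)$. All constants below are independent of $j$. Let $y^i$ solve
\[
f_c(t,\xi^i(t))-\dot y^i\in N_{P^i(t)}(y^i),\qquad P^i=Ke^i+\rho(e^i)P,
\]
starting at the nearest point of $P^i(0)$ to $z^i(0)$. Theorems~\ref{thm:equiv} and~\ref{thm:exist}, applied with the plant $\dot e=\dot e^i(t)$, provide $y^i$. By \eqref{bound}, the normal vectors in the equations for $y^i$ and $z^i$ are bounded. The sets $P^i(t)$ and $U(e^i(t))$ are convex and $O(\epsilon)$ apart, so the normal cone inequalities give $\frac{d}{dt}|z^i-y^i|^2\le O(\epsilon)$. Hence $|z^i-y^i|=O(\sqrt\epsilon)$. Lemma~\ref{lem:poly}, applied to $y^1$ and $y^2$, now yields a constant $M$ with
\[
|\xi^1(t)-\xi^2(t)|\le M\sqrt\epsilon+M\Lambda_P\int_0^t|\xi^1-\xi^2|\,ds.
\]
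By Gronwall's lemma, $|\xi^1-\xi^2|\le M\exp((MT-j/2)\Lambda_P)$. Since $\Lambda_P\ge1$, letting $j\to\infty$ gives $\xi^1=\xi^2$. $\Box$

\section{Conclusions}

When the partial projection is nonempty-valued and locally bounded, regularity of the slices along the projection directions is the exact condition for Krasovskii and Carath\'eodory solutions to agree, and it guarantees existence. This covers multivariable PBC with Lipschitz plant outputs, $C^1$ controller outputs of full rank and measurable inputs. Uniqueness depends on the shape of the sector. With Lipschitz dynamics and a linear controller output it holds on scalar and polyhedral sectors, whereas on multivariable quadratic sectors it can fail for an LTI loop with a smooth input. Our counterexample uses an input that is flat at the initial time, so it leaves open whether uniqueness holds there for analytic inputs.

\end{document}
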